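# Dynamic Separation Logic, One Cell at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the axiomatization of dynamic separation logic by de Boer, Hiep and de Gouw is sound and complete. Its sixteen equivalences are valid, and they form a terminating and confluent rewrite system whose normal forms are the formulas of standard separation logic. The result concerns the modalities for the five basic instructions, heap update and heap clear. Formulas are taken up to renaming of bound variables and, as in the original axiomatization, $x$ does not occur in $e$ in an allocation $x:=\mathbf{cons}(e)$. The four equivalences that move a heap modality past a separating connective follow from one lemma about a single memory cell. Termination follows from one inequality that covers all the rules.

## 1 Introduction

This paper revisits the computation of weakest preconditions in separation logic (SL) [11] by recursion on the postcondition. For this purpose de Boer, Hiep and de Gouw [2] introduced dynamic separation logic (DSL), in which $[S]p$ denotes the weakest precondition of an instruction $S$ for a postcondition $p$. Their main result is that sixteen equivalences **E1–16** are valid [2, Lemmas 3.1–3.5], and that the corresponding rewrite system is confluent and terminating [2, Theorem 3.6].

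Most of the work in [2] goes into the four equivalences that move a heap update or a heap clear past a separating connective. Each has its own proof, in which heaps are constructed and transformed, and the proof of **E16** has four sub-cases. The proof of the rewriting theorem is omitted there as standard.

The contribution of this paper is a simpler proof of this result, with the rewriting part written out. We regard a heap as a pair consisting of the content of the modified cell and the rest of the heap. Disjoint union acts on the two components separately, and the four equivalences become the four ways of asking how a full or an empty cell can be split or extended. For termination we give modalities an exponential weight, so that no rule needs a calculation of its own. The only theorem we import is Newman's lemma.

We illustrate the same coordinates on the two applications in [2]: the local mutation axiom, and the strongest postcondition axioms (with a misprint corrected).

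## 2 Syntax and semantics

We work in the setting of [2]. A heap $h$ is a function from $\mathbb Z$ to $\mathbb Z_\bot=\mathbb Z\cup\{\bot\}$ that differs from $\bot$ at finitely many locations. For cell contents $\alpha,\beta\in\mathbb Z_\bot$ we define a partial operation by
$$\bot\uplus\alpha=\alpha\uplus\bot=\alpha,$$
leaving it undefined on two integers. The disjoint union $h_1\uplus h_2$ of heaps is this operation applied at every location.

A store $s$ maps a countably infinite set of variables to $\mathbb Z$. Arithmetic expressions $e$ and Boolean expressions $b$ are evaluated in the store alone. The latter include **true**, **false** and $e=e'$. Substitution satisfies $s(e'[e/x])=s[x:=s(e)](e')$, and likewise for $b$.

The instructions act on a state $(h,s)$ as follows.

| Instruction | Fails iff | Outcome otherwise |
|---|---|---|
| simple assignment $x:=e$ | never | $(h,\ s[x:=s(e)])$ |
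| heap update $\langle x\rangle:=e$ | never | $(h[s(x):=s(e)],\ s)$ |
| heap clear $\langle x\rangle:=\bot$ | never | $(h[s(x):=\bot],\ s)$ |
| look-up $x:=[e]$ | $h(s(e))=\bot$ | $(h,\ s[x:=h(s(e))])$ |
| mutation $[x]:=e$ | $h(s(x))=\bot$ | $(h[s(x):=s(e)],\ s)$ |
| allocation $x:=\mathbf{cons}(e)$ | never | $(h[m:=s(e)],\ s[x:=m])$, for any $m$ with $h(m)=\bot$ |
| de-allocation $\mathbf{dispose}(x)$ | $h(s(x))=\bot$ | $(h[s(x):=\bot],\ s)$ |

We call the first three instructions *primitive*. The *basic* instructions are the five other than heap update and heap clear. As in [2, Lemma 3.3], in an allocation $x$ does not occur in $e$ (but see Section 5).

The formulas of DSL are
$$p,q ::= b\mid (e\hookrightarrow e')\mid (p\to q)\mid \forall x\,p\mid (p*q)\mid (p\mathbin{-\!\!*}q)\mid [S]p .$$
The first two kinds are *atoms*. The formulas of SL are those without modalities. Boolean expressions, $\to$ and $\forall$ have their classical meaning, and

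- $h,s\models e\hookrightarrow e'$ iff $h(s(e))=s(e')$;
- $h,s\models p*q$ iff $h=h_1\uplus h_2$ for some $h_1,h_2$ with $h_1,s\models p$ and $h_2,s\models q$;
- $h,s\models p\mathbin{-\!\!*}q$ iff $h_1\uplus h,s\models q$ whenever $h_1\uplus h$ is defined and $h_1,s\models p$;
- $h,s\models[S]p$ iff $S$ does not fail in $(h,s)$ and all its outcomes satisfy $p$.

The symbols $\neg,\wedge,\vee,\equiv,\exists,\neq$ are the usual abbreviations. We write $e\hookrightarrow-$ for $\exists z(e\hookrightarrow z)$ with $z$ fresh, and $e\not\hookrightarrow-$ for its negation.

Only $\forall$ binds variables. In particular, every variable of $S$, including an assigned one, counts as free in $[S]p$. By the usual induction, truth depends only on the heap and the free variables, and is invariant under renaming of bound variables. We identify formulas that differ by such a renaming.

## 3 Soundness and completeness of the axiomatization

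Here are the equivalences of [2]. We write $p'$ for $p\wedge(x\not\hookrightarrow-)$, and similarly $q'$.

$$
\begin{array}{lrcl}
\mathbf{E1}&[S]\mathbf{false}&\equiv&\mathbf{false}\\
\mathbf{E2}&[S](p\circ q)&\equiv&[S]p\circ[S]q\\
\mathbf{E3}&[S]\forall y\,p&\equiv&\forall y\,[S]p\\
\mathbf{E4}&[x:=e]b&\equiv&b[e/x]\\
&[x:=e](e'\hookrightarrow e'')&\equiv&e'[e/x]\hookrightarrow e''[e/x]\\[4pt]
\mathbf{E5}&[x:=[e]]p&\equiv&\exists y((e\hookrightarrow y)\wedge[x:=y]p)\\
\mathbf{E6}&[[x]:=e]p&\equiv&(x\hookrightarrow-)\wedge[\langle x\rangle:=e]p\\
\mathbf{E7}&[x:=\mathbf{cons}(e)]p&\equiv&\forall x((x\not\hookrightarrow-)\to[\langle x\rangle:=e]p)\\
\mathbf{E8}&[\mathbf{dispose}(x)]p&\equiv&(x\hookrightarrow-)\wedge[\langle x\rangle:=\bot]p\\[4pt]
\mathbf{E9}&[\langle x\rangle:=e]b&\equiv&b\\
\mathbf{E10}&[\langle x\rangle:=e](e'\hookrightarrow e'')&\equiv&(x=e'\wedge e''=e)\vee(x\ne e'\wedge e'\hookrightarrow e'')\\
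\mathbf{E11}&[\langle x\rangle:=e](p*q)&\equiv&([\langle x\rangle:=e]p*q')\vee(p'*[\langle x\rangle:=e]q)\\
\mathbf{E12}&[\langle x\rangle:=e](p\mathbin{-\!\!*}q)&\equiv&p'\mathbin{-\!\!*}[\langle x\rangle:=e]q\\[4pt]
\mathbf{E13}&[\langle x\rangle:=\bot]b&\equiv&b\\
\mathbf{E14}&[\langle x\rangle:=\bot](e\hookrightarrow e')&\equiv&x\neq e\wedge e\hookrightarrow e'\\
\mathbf{E15}&[\langle x\rangle:=\bot](p*q)&\equiv&[\langle x\rangle:=\bot]p*[\langle x\rangle:=\bot]q\\
\mathbf{E16}&[\langle x\rangle:=\bot](p\mathbin{-\!\!*}q)&\equiv&(p'\mathbin{-\!\!*}[\langle x\rangle:=\bot]q)\wedge\forall y([\langle x\rangle:=y]p\mathbin{-\!\!*}[\langle x\rangle:=y]q)
\end{array}
$$

In **E1–3** the instruction $S$ is primitive. In **E2** the connective $\circ$ is $\to$, or it is a separating connective and $S$ is a simple assignment. In **E3** the variable $y$ does not occur in $S$. In **E5** and **E16** it is fresh, that is, not free in the left-hand side.

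**Lemma 3.1 (Basic equivalences).** *The equivalences **E1–10**, **E13** and **E14** are valid.*

*Proof.* A primitive instruction $S$ is a total function on states, and $[S]p$ holds in a state iff $p$ holds in its image. This gives **E1**, and **E2** for $\to$. The function commutes with updating a variable that does not occur in $S$, which gives **E3**. A simple assignment changes only the store, independently of the heap, while the clauses for $*$ and $\mathbin{-\!\!*}$ keep the store fixed. This gives the rest of **E2**. The substitution property of expressions is **E4**.

Heap update and heap clear change only the cell $s(x)$. So they do not affect $b$ (**E9**, **E13**), and they affect a points-to atom only when its address is $s(x)$, in which case it is compared with the new content (**E10**, **E14**).

Finally, **E5–8** restate the last four rows of the table. In **E5**, **E6** and **E8** the first conjunct excludes failure, and in **E5** it also names the value read. In **E7** the quantifier ranges over the new location, on which the value of $e$ does not depend. ∎

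For the remaining four equivalences we introduce coordinates. Fix a store $s$ and let $G$ be the set of heaps in which the cell $s(x)$ is empty. Every heap is $g[s(x):=\alpha]$ for a unique pair $(\alpha,g)\in\mathbb Z_\bot\times G$, and we identify it with this pair. Since union is pointwise,
$$(\alpha,g)\uplus(\beta,k)=(\alpha\uplus\beta,\ g\uplus k),$$
and one side is defined iff the other is.

The *slices* of a formula $p$ are the sets
$$p_\alpha=\{g\in G\mid(\alpha,g),s\models p\}\qquad(\alpha\in\mathbb Z_\bot).$$
Two formulas are equivalent iff they have the same slices for every store. For $A,B\subseteq G$ put
$$
\begin{aligned}
A*B&=\{g\uplus k\mid g\in A,\ k\in B,\ g\uplus k\text{ defined}\},\\
A\mathbin{-\!\!*}B&=\{k\in G\mid g\uplus k\in B\text{ for all }g\in A\text{ with }g\uplus k\text{ defined}\}.
\end{aligned}
$$
In these coordinates the semantic clauses for the separating connectives read
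$$
(p*q)_\gamma=\bigcup_{\alpha,\beta\,:\ \alpha\uplus\beta=\gamma}p_\alpha*q_\beta,
\qquad
(p\mathbin{-\!\!*}q)_\beta=\bigcap_{\alpha,\gamma\,:\ \alpha\uplus\beta=\gamma}(p_\alpha\mathbin{-\!\!*}q_\gamma).
\tag{1}
$$

Write $[\bot]$ for the modality $[\langle x\rangle:=\bot]$, and $[v]$ for any modality $[\langle x\rangle:=e]$ with $s(e)=v$. Every slice of $[\gamma]p$ equals $p_\gamma$. The formula $p'$ has slice $p_\bot$ at $\bot$, and its other slices are empty.

**Lemma 3.2 (Absorption).** *Let $\circ$ be a separating connective. Every slice of $p'\circ[\gamma]q$ equals $p_\bot\circ q_\gamma$, and every slice of $[\delta]p\circ[\gamma]q$ equals $p_\delta\circ q_\gamma$.*

*Proof.* Let $\ell$ be the left operand, $p'$ or $[\delta]p$. In both cases $\ell_\alpha\subseteq\ell_\bot$ for all $\alpha$. Compute any slice of $\ell\circ[\gamma]q$ by (1). Each term has the form $\ell_\alpha\circ q_\gamma$, and a term with $\alpha=\bot$ is present because $\bot$ is a unit. As $A$ grows, $A*B$ grows and $A\mathbin{-\!\!*}B$ shrinks. So $\ell_\bot\circ q_\gamma$ is the largest term of the union, respectively the smallest term of the intersection. ∎

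**Lemma 3.3 (Heap update and heap clear).** *The equivalences **E11**, **E12**, **E15** and **E16** are valid.*

*Proof.* Let $v=s(e)$. The solutions of $\alpha\uplus\beta=\gamma$ are those in which one summand is $\bot$ and the other is $\gamma$. Hence (1) says
$$
\begin{array}{lrcl}
\mathbf{E11}:&(p*q)_v&=&(p_v*q_\bot)\cup(p_\bot*q_v),\\
\mathbf{E12}:&(p\mathbin{-\!\!*}q)_v&=&p_\bot\mathbin{-\!\!*}q_v,\\
\mathbf{E15}:&(p*q)_\bot&=&p_\bot*q_\bot,\\
\mathbf{E16}:&(p\mathbin{-\!\!*}q)_\bot&=&(p_\bot\mathbin{-\!\!*}q_\bot)\cap\bigcap_{u\in\mathbb Z}(p_u\mathbin{-\!\!*}q_u).
\end{array}
$$
In each line, every slice of the left-hand side of the named equivalence is the set on the left. By Lemma 3.2, every slice of its right-hand side is the set on the right. For **E11** we use here that $*$ is commutative. For **E16** we use that $y$ is fresh: giving it the value $u$ turns $[\langle x\rangle:=y]$ into $[u]$, and changes neither $s(x)$ nor the slices of $p$ and $q$. ∎

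Let **E** be the rewrite system in which a step $p\Rightarrow q$ replaces a subformula that is a left-hand side of **E1–16** by the corresponding right-hand side. We write $\Rightarrow^*$ for zero or more steps. The instances of **E2** for $\wedge$ and $\vee$, which [2] also allows, are nonempty sequences of **E1** and **E2** steps, so adding them affects nothing below.

**Theorem 3.4 (Soundness and completeness of E).** *For the DSL formulas of Section 2 the following hold.*

- **Soundness.** *The equivalences **E1–16** are valid, and $p\Rightarrow q$ implies $\models p\equiv q$.*
- **Normal form.** *A formula is irreducible iff it is a formula of SL.*
- **Termination.** *Every sequence of steps is finite.*
- **Confluence.** *If $p\Rightarrow^*q_1$ and $p\Rightarrow^*q_2$, then $q_1\Rightarrow^*q$ and $q_2\Rightarrow^*q$ for some $q$.*

*Thus every DSL formula rewrites to exactly one SL formula, and is equivalent to it.*

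*Proof.* **Soundness** follows from Lemmas 3.1 and 3.3, since the semantics is compositional.

**Normal form.** Every left-hand side starts with a modality, so SL formulas are irreducible. Any other formula has a subformula $[S]p$ with $p$ in SL. If $S$ is not primitive, one of **E5–8** applies. If $S$ is primitive, there is a rule for each possible outermost symbol of $p$ (for **E3**, rename the bound variable first).

**Termination.** With abbreviations expanded, each right-hand side is built by connectives and quantifiers from *pieces* of three kinds: atoms, metavariables $r\in\{p,q\}$, and formulas $[T]r$ with $T$ primitive. There are finitely many rule schemes. So we can fix an integer $K\ge2$ such that each right-hand side has fewer than $K$ occurrences of connectives, quantifiers and pieces in total.

Give atoms weight $1$, and put
$$
w(p\circ q)=w(p)+w(q)+1,\qquad w(\forall y\,p)=w(p)+1,
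$$
$$
w([S]p)=\begin{cases}K^{w(p)}&\text{if }S\text{ is primitive},\\K^{w(p)+1}&\text{otherwise.}\end{cases}
$$
The left-hand side of any rule has weight $K^m$ with $m\geq1$, and $w(r)\le m-1$ for each of its metavariables $r$. Indeed, under a primitive modality $r$ is a proper subformula of the argument, and for **E5–8** the exponent has the extra $1$.

Hence each piece on the right weighs at most $K^{m-1}$. Each connective or quantifier adds $1\le K^{m-1}$. Therefore
$$w(\text{right-hand side})<K\cdot K^{m-1}=w(\text{left-hand side}).$$
All clauses for $w$ are strictly increasing in each argument. So every step, in any context, decreases the positive integer $w$.

**Confluence.** Newman's lemma [10] states that a terminating relation is confluent if any two single steps from the same element can be joined by $\Rightarrow^*$. Consider two steps from one formula, written with its bound variables distinct from each other and from its free variables. Each step rewrites one occurrence of a modality together with its argument.

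If the occurrences are the same, so are the results. Indeed, the instruction and the outermost symbol of its argument determine the rule, except that **E1** is an instance of **E4**, **E9** or **E13**, and the fresh variables introduced are bound. If the rewritten subformulas are disjoint, the steps commute.

Otherwise one step takes place inside the other. A left-hand side displays only one modality, and each metavariable at most once. So the inner step $r\Rightarrow\hat r$ rewrites the formula substituted for a metavariable of the outer rule $L(r)\Rightarrow R(r)$. The two results are $L(\hat r)$ and $R(r)$. We have $L(\hat r)\Rightarrow R(\hat r)$ by the outer rule, whose side conditions still hold because no rule creates free variables. We have $R(r)\Rightarrow^*R(\hat r)$ by rewriting each copy of $r$. ∎

The local confluence clause of [2, Theorem 3.6] is printed with $\Rightarrow$ for the joining reductions. It has to be read in the standard way, with $\Rightarrow^*$. For example, let $t$ be $[y:=0]\mathbf{true}$ and consider $[\langle x\rangle:=0](t*\mathbf{true})$. One step removes $t$ for good. Another step, by **E11**, makes two copies of $t$, which a single further step cannot both remove.

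## 4 Expressiveness of DSL

In this section we use the coordinates to reprove the two applications in [2, Section 4]. The frame and the axioms are taken from there. A triple $\{p\}\,S\,\{q\}$ is valid if $p\to[S]q$ is valid.

### 4.1 The local mutation axiom

The assertion $x\mapsto e$ says that the heap consists of the single cell $s(x)$, with content $s(e)$. In $x\mapsto-$ the content is arbitrary.

**Theorem 4.1 (Completeness of the local mutation axiom).** *Every valid triple $\{p\}\,[x]:=e\,\{q\}$ follows from $\{x\mapsto-\}\,[x]:=e\,\{x\mapsto e\}$ by the frame rule and the consequence rule.*

*Proof.* Take the frame $r=\exists y[\langle x\rangle:=y]p$ with $y$ fresh. For a given store, every slice of $r$ is $A=\bigcup_{u\in\mathbb Z}p_u$. Validity of the triple gives $p_\bot=\emptyset$ and $A\subseteq q_{s(e)}$. By (1), the formula $(x\mapsto-)*r$ has slice $A$ at every integer, so $p$ implies it. The formula $(x\mapsto e)*r$ has slice $A$ at $s(e)$ and empty slices elsewhere, so it implies $q$. ∎

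### 4.2 Strongest postconditions

Consider the following axioms, where $y$ is fresh.
$$
\begin{array}{rcl}
\{p\}&x:=e&\{\exists y([x:=y]p\wedge x=e[y/x])\}\\
\{p\wedge e\hookrightarrow-\}&x:=[e]&\{\exists y([x:=y]p\wedge e[y/x]\hookrightarrow x)\}\\
\{p\wedge x\hookrightarrow-\}&[x]:=e&\{\exists y([\langle x\rangle:=y]p)\wedge x\hookrightarrow e\}\\
\{p\}&x:=\mathbf{cons}(e)&\{[\langle x\rangle:=\bot](\exists x\,p)\wedge x\hookrightarrow e\}\\
\{p\wedge x\hookrightarrow-\}&\mathbf{dispose}(x)&\{\exists y([\langle x\rangle:=y]p)\wedge x\not\hookrightarrow-\}
\end{array}
$$
In [2, Figure 3] the look-up axiom is printed with $x\hookrightarrow e[y/x]$. The arguments must be exchanged, as is seen by taking $p=\mathbf{true}$, $e=0$, and the heap that holds only the value $1$ at location $0$.

**Theorem 4.2 (Strongest postconditions).** *Let $S$ be a basic instruction, with $x$ not in $e$ if $S$ is $x:=\mathbf{cons}(e)$. Then $\{p\}\,S\,\{q\}$ is valid iff it follows from the above axiom for $S$ by one application of the consequence rule.*

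*Proof.* Let $h=(\gamma,g)$ in the coordinates for $s(x)$. The states from which $S$ has the outcome $(h,s)$ are:

- for simple assignment and look-up, the states $(h,s[x:=m])$ in which $e$, respectively the content of location $e$, has the value $s(x)$;
- for mutation and de-allocation, the states $((u,g),s)$ with $u\in\mathbb Z$, provided that $\gamma=s(e)$, respectively $\gamma=\bot$;
- for allocation, the states $((\bot,g),s[x:=m])$ with $m\in\mathbb Z$, provided that $\gamma=s(e)$.

Each postcondition says that one of these states satisfies $p$, so it describes exactly the outcomes of $S$ from $p$. The extra conjunct of the precondition, where present, says exactly that $S$ does not fail. Hence the axioms are valid. If $\{p\}\,S\,\{q\}$ is valid, then $p$ implies the precondition of the axiom, and its postcondition implies $q$. ∎

## 5 Extensions

An allocation in which $x$ occurs in $e$ can be removed before rewriting. For fresh $y$ the semantics gives
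$$[x:=\mathbf{cons}(e)]p\equiv[y:=e][x:=\mathbf{cons}(y)]p .$$
So formulas with such allocations also have equivalents in SL.

One may also admit modalities for which **E** has no rule, such as those for compound while-programs, and count them as non-primitive. Soundness, termination, confluence and the irreducibility of SL formulas then hold with the same proof. Only the assertion that every irreducible formula belongs to SL uses that each modality has a rule.

## 6 Conclusion and related work

We have derived the four equivalences for heap modalities and separating connectives from the law $\bot\uplus\alpha=\alpha\uplus\bot=\alpha$ at a single cell, and termination from the inequality $c\,K^{m-1}<K^m$ for $c<K$.

The logic, its axioms and the results reproved here are due to de Boer, Hiep and de Gouw [2], who also verified the equivalences in Coq. The present proof has not been mechanized. DSL is also presented in Chapter 4 of Hiep's thesis [8]. Later work of de Boer and Hiep [3] axiomatizes the separating connectives themselves in a hybrid extension of SL, whereas completeness in Theorem 3.4 is a reduction of DSL to SL.

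The ingredients of our proof are known. Separating conjunction is a convolution, as studied in general by Dongol, Hayes and Struth [7], and the first half of (1) is such a convolution over the contents of one cell. Building heaps from simpler separation algebras by products and function spaces is treated by Dockins, Hobor and Appel [6]. Slices are analogous to the Shannon cofactors of a Boolean function, and **E11** resembles the product rule for Brzozowski derivatives [4]. We are not aware of an earlier derivation of the DSL equivalences from this decomposition and Lemma 3.2.

Termination by a monotone weight is a textbook method [1], and is the customary treatment of reduction axioms in dynamic epistemic logic [5]. Our choice of an exponential weight lets one estimate absorb the duplication of subformulas in **E11** and **E16**. The confluence argument is the classical one for rules without nontrivial overlaps [9].
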